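# On the best kernel for high-dimensional clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the choice of kernel can lower the separation needed by the semidefinite relaxation of kernel k-means. We consider $m$ points from $k$ spherical Gaussians in $\mathbb R^p$ with random centres, where $p$ and $k$ are powers of $m$. We find the smallest signal-to-noise ratio at which some bounded kernel scores the true partition above all uncorrelated feasible solutions by a small margin. For $k\ll\sqrt m$ it is $\min_{L\ge1}\max\{k^{1/L},\sqrt p\,(k/\sqrt m)^{1/L}\}$, up to subpolynomial factors. For $k\gg\sqrt m$ it has order $\sqrt{p\log m}$, and its sharp constant is given by the Ingster–Donoho–Jin detection boundary. Explicit kernels attain both thresholds, and they can beat the linear and exponential kernels by a polynomial factor. The lower bound comes from one feasible matrix that imitates the true partition for all bounded kernels at once.

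## 1 Introduction

Kernel clustering replaces inner products by a nonlinear similarity, in the hope of making clusters easier to find. For high-dimensional clusters that differ only in their means, theory has mostly found no gain. When $m\asymp p$, smooth kernel matrices are asymptotically linear (El Karoui, 2010; Couillet and Benaych-Georges, 2016). With two clusters, rougher functions of the inner product only add noise (Liao et al., 2021).

Vankadara and Ghoshdastidar (2019) asked whether the kernel $\exp(\langle x,y\rangle/p)$ is more or less informative than the linear one. They showed that the kernel semidefinite program (SDP) succeeds when the signal-to-noise ratio satisfies $\rho\gtrsim k(1\vee\sqrt{p/m})$. The guarantees for linear relaxations have the same order (Giraud and Verzelen, 2018; Chen and Yang, 2026).

Among distance-based, spectral and SDP procedures, the best guarantee is $\rho\gtrsim\min\{\max(k\sqrt{p/m},\sqrt k),\sqrt p\}$, up to logarithms (Even et al., 2024; Carpentier and Verzelen, 2026a,b). Smaller separations have been reached by other means: sum-of-squares (Hopkins and Li, 2018; Kothari et al., 2018), moment tensors (Liu and Li, 2022) and polynomials in many observations (Carpentier and Verzelen, 2026b).

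We keep the SDP fixed and optimise over the kernel. Our **main contributions** are as follows.

**(1)** We determine the **threshold of the best kernel**. We find its exponent when $k\ll\sqrt m$ and its sharp constant when $k\gg\sqrt m$. For example, if $k=p$ and $m=p^L$ with $L\ge3$, the ordinary kernel SDP succeeds at $\rho\approx p^{1/L}$, whereas the guarantee above requires $\sqrt p$.

**(2)** Our **lower bound covers every bounded kernel**. It needs no smoothness, positive definiteness or rotation invariance.

**(3)** We show that the **linear and exponential kernels can be strictly suboptimal**, even when $m\asymp p$.

The table gives the required $\rho$ in three cases. The first two columns hold up to factors $m^{o(1)}$, and $r_*$ is defined in (3).

| | $m\asymp p,\ k\ll\sqrt m$ | $m\asymp p^L,\ k\ll\sqrt m$ | $m\asymp p,\ k=m^\beta\gg\sqrt m$ |
|---|---|---|---|
| Linear or exponential kernel (necessary) | $k$ | $\min(k,\sqrt p)$ | $\sqrt{2(2\beta-1)\,p\log m}$ |
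| Best kernel (necessary and sufficient) | $k$ | $k^{1/L}$ | $\sqrt{2r_*\,p\log m}$ |

The lower bound adapts pseudo-calibration (Barak et al., 2019) to pairs of points in the planted model. The closest SDP lower bound is that of Hajek et al. (2016), for one hidden community with independent entries. Thresholded inner products were studied for two clusters by Li and Schramm (2023), and a staircase in the polynomial degree is familiar from kernel regression (Ghorbani et al., 2021). The first half of our Lemma 2 is a variant of the decoupling bound of Kaushik et al. (2025).

## 2 Background and Setting

**Notation:** We write $|x|$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$, $\|A\|_*$ for the operator, Frobenius and nuclear norms. The all-ones matrix is $J$. Let $P=N(0,I_p)$, and let $\|F\|_n$ be the norm in $L^n(P)$ or $L^n(P\otimes P)$. The standard normal density and tail are $\varphi$ and $\bar\Phi$. A quantity is *polynomially small* if it is at most $m^{-\kappa}$ for a fixed $\kappa>0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $m^{-\omega(1)}$. All statements are for large $m$.

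**Setting:** Let $\sigma:[m]\to[k]$ be a partition into clusters of size $s=m/k$. We observe
$$x_i=\sqrt\tau\,w_{\sigma(i)}+\sqrt{1-\tau}\,z_i,\qquad \tau=\rho/p,$$
where all $w_c$ and $z_i$ are independent with law $P$. This is the model of Vankadara and Ghoshdastidar, scaled to unit variance and without recentring the means. The scaling changes $\rho$ by a factor $1+o(1)$.

Let $p=m^{\gamma+o(1)}$ and $k=m^{\beta+o(1)}$, with $\gamma>0$ and $0<\beta<1$ fixed. We use a fixed signal parameter $r$ in two regimes:

- *Few clusters:* $\beta<1/2$ and $\rho=m^r$, with $0<r\le\gamma/2$.
- *Many clusters:* $\beta>1/2$ and $\rho=\sqrt{2rp\log m}$, with $r>0$.

Put $g(x,y)=\langle x,y\rangle/\sqrt p$ and $\lambda=\rho/\sqrt p$. Within a cluster, $g$ has mean $\lambda$. In both regimes $\lambda^2=O(\log m)$.

**Kernel SDP:** A kernel is any symmetric measurable function $K$ on $\mathbb R^p\times\mathbb R^p$. It may depend on $m,p,k,\rho$. We also write $K$ for the matrix $(K(x_i,x_j))$ with its diagonal set to zero, which does not affect the maximisers of
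$$\max_{X\in\mathcal F}\langle K,X\rangle,\qquad \mathcal F=\{X\succeq0,\ X\ge0,\ X\mathbf 1=s\mathbf 1,\ \operatorname{diag}X=\mathbf 1\}.\tag{1}$$
Let $X^*_{ij}=1\{\sigma(i)=\sigma(j)\}$, and define the overlap $\operatorname{ov}(X)=\langle X,X^*\rangle/(ms)$. On $\mathcal F$ we have $\sum_{ij}|X_{ij}-X^*_{ij}|=2ms(1-\operatorname{ov}(X))$. The k-medians rounding of Fei and Chen (2018) therefore misclassifies a fraction $O(1-\operatorname{ov}(X))$ of the points.

**Notions of success:** We scale kernels so that $|K|\le1$.

- $K$ is *informative* if, for some fixed $\eta>0$ and with probability at least $1-1/m$, every $X\in\mathcal F$ with $\operatorname{ov}(X)\le\eta$ satisfies $\langle K,X\rangle\le\langle K,X^*\rangle-\eta m$.
- $K$ *recovers stably* if for every $\eta_m\to0$ there is $\epsilon_m\to0$ with the following property. With probability at least $1-1/m$, every $X\in\mathcal F$ scoring within $\eta_m m(1+\|K\|)$ of the maximum has overlap at least $1-\epsilon_m$.

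The first notion formalises the comparison with the truth used by Vankadara and Ghoshdastidar. Its margin is a fraction of one kernel entry per point, while scores can be as large as $ms$.

**Choice of kernel function:** Let $h_\alpha$ be the orthonormal Hermite polynomials for $P$, and set
$$\mathcal H_L(x,y)=\sum_{|\alpha|=L}h_\alpha(x)h_\alpha(y).$$
The sum has at most $p^L$ terms. For few clusters we use $\mathcal H_L(\tilde x,\tilde y)$, where $\tilde x=x/\sqrt{1-\tau}$. For many clusters we use
$$f_t(g)=1\{g>t\}-q_t(g),\qquad q_t(g)=\bar\Phi(t)+\varphi(t)\sum_{j=1}^D\frac{\mathrm{He}_{j-1}(t)\,\mathrm{He}_j(g)}{j!}.$$
Here $D$ is a large constant and $\mathrm{He}_j$ is the monic Hermite polynomial. Under $N(0,1)$, $f_t$ is orthogonal to all polynomials of degree at most $D$.

## 3 Our Results

The question is whether any kernel is informative at a smaller $\rho$ than the linear one, and how much smaller. Define
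$$r_*=\min_{L\in\{1,2,\dots\}}\ \max\Big\{\frac\beta L,\ \frac\gamma2-\frac{1/2-\beta}{L}\Big\}\qquad\text{for few clusters,}\tag{2}$$
$$r_*=\begin{cases}\beta-1/2,&\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&\beta>3/4,\end{cases}\qquad\text{for many clusters.}\tag{3}$$
In (2) we always have $0<r_*<\gamma/2$.

### 3.1 The threshold of the best kernel

**Theorem 1 (Kernels that reach the threshold).** *If $r>r_*$, there are $\kappa>0$, an explicit kernel with $|K|\le1$, and $\Delta\ge m^\kappa/s$ such that w.o.p.*
$$\|K-\Delta X^*\|\le m^{-\kappa}s\Delta .$$
*On this event, every $X\in\mathcal F$ satisfies*
$$\langle K,X^*-X\rangle\ge ms\Delta\,\big(1-\operatorname{ov}(X)-2m^{-\kappa}\big).\tag{4}$$
*In particular, every solution of (1) has overlap at least $1-2m^{-\kappa}$.*

**Theorem 2 (No kernel goes below it).** *If $r<r_*$, there are $\kappa>0$ and a random matrix $Y\in\mathcal F$ with $\operatorname{ov}(Y)\le m^{-\kappa}$ such that*
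$$\sup_{|K|\le1}\big|\mathbb E\langle K,X^*-Y\rangle\big|\le m^{1-\kappa}.$$

**Corollary 1.** *If $r>r_*$, some kernel is informative and recovers stably. If $r<r_*$, no kernel has either property.*

**Overview of the analysis:** Consider the matrix whose $(i,j)$ entry is the posterior probability that $x_i$ and $x_j$ share a cluster, given only these two points. Every kernel gives it the same expected score as $X^*$. We show that below $r_*$ a corrected version of it is feasible. The main difficulty is to make the row sums exact and the matrix positive semidefinite without disturbing the scores.

**Remark 1:** With many clusters, a row of $(g(x_i,x_j))$ resembles $m$ standard normals, of which a fraction $m^{-\beta}$ is shifted by $\sqrt{2r\log m}$. Formula (3) is the boundary for detecting such a shift (Ingster, 1997; Donoho and Jin, 2004). The best kernel thus recovers almost the whole partition as soon as one row can be told from noise.

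### 3.2 Suboptimality of the linear and exponential kernels

**Theorem 3 (Linear and exponential kernels).** *Let $K(x,y)$ be $\langle x,y\rangle$ or $\exp(\langle\tilde x,\tilde y\rangle/p)$. Assume either*

*(a) few clusters, $\gamma\le1$ and $r<\min(\beta,\gamma/2)$, or*

*(b) many clusters, $\gamma\ge1$ and $r<2\beta-1$.*

*Then, with probability tending to one, some $Y\in\mathcal F$ with $\operatorname{ov}(Y)=o(1)$ has $\langle K,Y\rangle>\langle K,X^*\rangle$.*

**Remark 2:** In case (a), taking $L=2$ in (2) shows that the best kernel gains a polynomial factor whenever $\gamma<\beta+1/2$. In case (b) it always gains a constant factor, which is at least $\sqrt2$ in $\rho$ when $\beta\le3/4$. For $m\asymp p$ and $\beta<1/2$, we have $r_*=\beta$. There, no kernel improves the exponent in the condition $\rho\gtrsim k$ of Vankadara and Ghoshdastidar.

## 4 Proofs

**Notation:** We write $\xi\prec b$, or $\xi=O_\prec(b)$, if $\|\xi\|_{L^n}\le m^{o(1)}b$ for every fixed $n$. This relation is preserved by sums, products, conditional expectations and maxima over polynomially many terms. It implies $|\xi|\le m^\epsilon b$ w.o.p. for each $\epsilon>0$. The converse holds when $1/b$ and each moment of $\xi$ are polynomially bounded, and we use it to discard atypical events.

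Given the centres, let $P_c$ be the law of a point of cluster $c$, and let $Q=k^{-1}\sum_cP_c$. Let $\nu=s\sum_c\delta_c\otimes P_c$, a measure on labelled points.

Let $h$ be a symmetric function of two labelled points, possibly depending on the centres. We write $[h]$ for its zero-diagonal sample matrix and $\mathrm{Op}(h)$ for its integral operator on $L^2(\nu)$. Its restrictions to equal and unequal labels are $h^{\rm in}$ and $h^{\rm out}$.

Let $\ell=\sum_L\tau^L\mathcal H_L$. By Proposition 1, this is the density of a within-cluster pair with respect to $P\otimes P$. Put $E_0K=\iint K\,dP\,dP$ and $E_1K=\iint K\ell\,dP\,dP$.

All lemmas are proved in Appendix B.

**Lemma 1 (Pairs and triples).**

*(i) If $F$ is a polynomial of bounded degree and $i\ne j$, then $F(x_i,x_j)\prec\|F\|_2$ and $F(\tilde x_i,\tilde x_j)\prec\|F\|_2$.*

*(ii) Draw $x,x'\sim P_c$ and $y\sim P_{c'}$ independently. Given $x,x'$ and the centres, the vector $(g(x,y),g(x',y))-\lambda1\{c=c'\}(1,1)$ is Gaussian, with mean $O_\prec(p^{-1/4})$ and covariance $I_2+O_\prec(p^{-1/2})$. Hence, w.o.p., its density is $1+O(p^{-1/5})$ times the standard one on $[-\log m,\log m]^2$, and its mass outside this square is $m^{-\omega(1)}$.*

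**Lemma 2 (Kernel matrices).** *Suppose $h(x_i,x_j)\prec R$ for $i\ne j$, and $\int h(x_i,y)^2d\nu(y)\prec R^2$. Then for each $\epsilon>0$, w.o.p.,*
$$\|[h]\|\le m^\epsilon\big(\|\mathrm{Op}(h)\|+R\big),\qquad [h]\succeq-m^\epsilon\big(\|\mathrm{Op}(h)_-\|+R\big)I,$$
*where $\mathrm{Op}(h)_-$ is the negative part of the operator.*

### 4.1 Proof of Theorem 1

**Overview of the technical steps:** We bound the population operator of each kernel after removing its signal. Lemma 2 then transfers the bound to the sample.

**Lemma 3 (Hermite kernel).** *Assume few clusters and $k\le\rho^L$. Let $\Delta=(\rho/(1-\tau))^L/L!$ and $h=\mathcal H_L(\tilde x,\tilde y)-\Delta1^{\rm in}$. Then*
$$\|\mathrm{Op}(h)\|\prec s\Delta\big(p^{-1/2}+\rho^{-1/2}+(k/\rho^L)^{1/2}\big).$$

**Lemma 4 (Threshold kernel).** *Let $t=\sqrt{2u\log m}$ with $u>0$ fixed, and let $\Delta=\bar\Phi(t-\lambda)$. Then $q_t(g(x_i,x_j))\prec\bar\Phi(t)$ for $i\ne j$, and*
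$$\|\mathrm{Op}(f_t^{\rm out})\|\prec mp^{-D/16},\qquad \|\mathrm{Op}((f_t-\Delta)^{\rm in})\|\prec s\Delta p^{-1/10}+s\bar\Phi(t).$$

**Few clusters.** Take $L$ attaining (2). Since $r>r_*$, both $k/\rho^L$ and $k/(\sqrt m\lambda^L)$ are polynomially small. By Lemma 1(i), the Hermite kernel has entries $\prec p^{L/2}$. So Lemma 2 applies to the function $h$ of Lemma 3 with $R=\sqrt{mp^L}$, and $R/(s\Delta)\asymp k/(\sqrt m\lambda^L)$. Hence $\|K-\Delta X^*\|/(s\Delta)$ is polynomially small w.o.p. Also $s\Delta/p^{L/2}\ge\sqrt m$.

**Many clusters.** Take $u=\min(4r,1)$ and $D>32/\gamma$ in Lemma 4. Then
$$s\Delta=m^{1-\beta-(\sqrt u-\sqrt r)_+^2+o(1)},\qquad m\bar\Phi(t)=m^{1-u+o(1)}.$$
We claim that
$$1-\beta-(\sqrt u-\sqrt r)_+^2>(1-u)/2\ge0.$$
If $r\le1/4$, then $r_*<1/4$ forces $\beta<3/4$, and the claim reads $r>\beta-1/2$. If $r>1/4$, it reads $r>(1-\sqrt{1-\beta})^2$. This last bound equals $r_*$ for $\beta\ge3/4$ and is below $1/4$ otherwise.

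By Lemma 1(ii), Lemma 2 applies to $f_t-\Delta1^{\rm in}$ with $R^2=1+s\Delta+m\bar\Phi(t)$. The claim makes $R/(s\Delta)$ polynomially small, and $\bar\Phi(t)/\Delta$ is polynomially small as well. So $\|K-\Delta X^*\|/(s\Delta)$ is again polynomially small w.o.p.

**Conclusion.** Clip the two kernels at $\pm m^\epsilon p^{L/2}$ and $\pm m^\epsilon$ respectively. W.o.p. this changes no entry of the matrix. Dividing $K$ and $\Delta$ by the clipping level gives $|K|\le1$ and, for small $\epsilon$, $s\Delta\ge m^\kappa$. Finally, (4) follows from $\|X^*-X\|_*\le2m$. ∎

### 4.2 Proof of Theorem 2

**Overview of the technical steps:** With few clusters, we imitate $\ell$ by a positive definite polynomial, chosen by solving a linear equation. With many clusters, we cap $\ell/k$ and place it between clusters. In both cases we then correct the row sums.

**Notation:** Let $\pi=(s-1)/(m-1)$ and $X_0=(1-\pi)I+\pi J$. This matrix is feasible and has overlap at most $1/s+1/k$.

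For $d\in\mathbb R^n$ with $n\ge10$, let $A(d)$ be the zero-diagonal matrix with entries $a_i+a_j$, where
$$a_i=\frac{d_i}{n-2}-\frac{\sum_ld_l}{2(n-1)(n-2)}.$$
Then $A(d)\mathbf1=d$. The coefficients of the $d_l$ in $a_i$ have total absolute value at most $2/n$. Completing the square gives, for $\delta>0$,
$$\delta J+A(d)\succeq-\big(2\max_i|a_i|+|a|^2/\delta\big)I.\tag{5}$$

**Few clusters.** Let $\phi=(h_\alpha)_{1\le|\alpha|\le D}$ and $T=\operatorname{diag}(\tau^{|\alpha|})$. For a deterministic symmetric matrix $W$, define
$$y_W(x,x')=(\phi(x)-Q\phi)^\top W(\phi(x')-Q\phi),$$
where $Q\phi=\int\phi\,dQ$. Set
$$H=[y_W],\qquad d=H\mathbf1,\qquad Y_W=X_0+\pi(1-\pi)\big(H-A(d)\big).$$

**Lemma 5 (Feasibility).** *Suppose $W=W_1+W_2$ with $W_1,W_2\succeq0$. Suppose that $\|W\|_F$, $\operatorname{tr}W_1/k$ and $\sqrt m\|W_2\|_F/k$ are polynomially small. Then $y_W(x_i,x_j)\prec\|W\|_F$ for $i\ne j$. Moreover, w.o.p., $Y_W\in\mathcal F$ and $\operatorname{ov}(Y_W)\le1/s+2/k$.*

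**Lemma 6 (Calibration).** *Suppose $\lambda$ is polynomially small and $D$ is large enough. Then there is $W$ with $0\preceq W\preceq2T$ such that, for all $|K|\le1$,*
$$\Big|\mathbb E\iint Ky_W\,dQ\,dQ-(E_1K-E_0K)\Big|\le1/m.$$

Take $W$ from Lemma 6. Let $n\ge0$ be the largest integer with $rn<\beta$; we may assume $D>n$. Since $\beta/(n+1)\le r<r_*$, formula (2) with $L=n+1$ shows that $\sqrt m\lambda^{n+1}/k$ is polynomially small. So is $\rho^n/k$.

Let $W_1$ be the spectral part of $W$ carrying its largest $\#\{\alpha:1\le|\alpha|\le n\}$ eigenvalues. The ordered eigenvalues of $W$ are at most twice those of $T$, so
$$\operatorname{tr}W_1=O(\rho^n),\qquad\|W-W_1\|_F=O(\lambda^{n+1}),\qquad\|W\|_F=O(\lambda).$$
Thus Lemma 5 applies.

It remains to compare the scores. Counting pairs gives
$$\mathbb E\langle K,X^*-X_0\rangle=\pi(1-\pi)\,m(m-1)\,(E_1K-E_0K).$$
The points are independent given the centres. Restoring the $m$ terms with $i=j$, using independent copies, and applying Lemma 6 gives
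$$\mathbb E\langle K,H\rangle=m^2\,\mathbb E\iint Ky_W\,dQ\,dQ+O(m)=m^2(E_1K-E_0K)+O(m).$$
Next, $\int y_W(x,\cdot)\,dQ=0$. So the expectation of $d_l$ given $x_i,x_j,x_l$ and the centres is a sum of at most five terms, each of $L^1$ norm at most one. Hence $|\mathbb E K_{ij}d_l|\le5$, and $\mathbb E\langle K,A(d)\rangle=O(m)$. Altogether,
$$\mathbb E\langle K,X^*-Y_W\rangle=O(\pi m)=O(s),$$
uniformly over $|K|\le1$.

Let $Y=Y_W$ on the event of Lemma 5, and $Y=X_0$ otherwise. By Cauchy–Schwarz, this changes the expected score by $o(1)$.

**Many clusters.** Let $\omega=k(s-1)/(m-s)$, which tends to one.

**Lemma 7 (Completion).** *Let $H\ge0$ be symmetric and zero within clusters, and put $d=(s-1)\mathbf1-H\mathbf1$. Suppose $H\succeq-I/2$ and $\max_i|d_i|\le\delta\sqrt s/4$, where $0<\delta\le1/5$. Write $d^{(c)}$ for the restriction of $d$ to cluster $c$. Then*
$$Y=\delta X^*+(1-\delta)\Big(I+H+\bigoplus_cA(d^{(c)})\Big)$$
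*is feasible, and $\operatorname{ov}(Y)\le1/s+2\delta$.*

**Lemma 8 (Capped likelihood ratio).** *If $r<r_*$, there is $\epsilon>0$ with the following property. Put*
$$h=\min(\ell/k,\,m^{-\epsilon})^{\rm out},\qquad e=(\ell/k)^{\rm out}-h,\qquad H=\omega[h].$$
*Then $\int e(x_i,y)\,d\nu(y)\prec m^{-3\epsilon}$ and $d_i\prec1+s/\sqrt k$. Moreover, $H\succeq-I/2$ with probability at least $1-m^{-9}$.*

Both $1/s$ and $s/k$ are polynomially small. So with probability at least $1-m^{-8}$, Lemma 7 applies to this $H$ with a deterministic, polynomially small $\delta$.

The choice of $\omega$ gives
$$\mathbb E\langle K,H\rangle=m(s-1)E_1K-\omega\,\mathbb E\langle K,[e]\rangle=\mathbb E\langle K,X^*\rangle+O(m^{1-2\epsilon}).$$
Let $\mathcal C$ be the σ-field generated by the cluster of $i$. Since $\int\ell(x,\cdot)\,dP=1$,
$$\mathbb E[d_i\mid\mathcal C]=\omega\,\mathbb E\Big[\int e(x_i,y)\,d\nu(y)\,\Big|\,\mathcal C\Big]\prec m^{-3\epsilon}.$$
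The kernel entries within this cluster are $\mathcal C$-measurable, and $A$ is linear. The blocks $A(d^{(c)})$ therefore contribute $O(m^{1-2\epsilon})$ in total to the expected score. Hence $\mathbb E\langle K,X^*-Y\rangle=O(m^{1-2\epsilon})$, uniformly over $|K|\le1$.

On the failure event, replace $Y$ by $X_0$. This changes the expectation by $o(1)$, because $\sum_{ij}|Y_{ij}|=O(m^2)$ always. ∎

### 4.3 Proof of Corollary 1

For $r>r_*$, both properties follow from (4), since $s\Delta\ge1$ and $\|K\|\le2s\Delta$.

For $r<r_*$, take $Y$ from Theorem 2, with $\kappa<\beta$. We always have $|\langle K,X^*-Y\rangle|\le2ms$. So the event
$$\langle K,X^*-Y\rangle\ge m^{1-\kappa/2}\tag{6}$$
cannot have probability at least $1-2/m$. This rules out informative kernels.

Every $X\in\mathcal F$ has $\|X\|\le s$, so $X^{1/2}\succeq X/\sqrt s$, with equality for $X^*$. Hence $\|X^{1/2}-(X^*)^{1/2}\|_F^2\le2m(1-\operatorname{ov}(X))$, and Cauchy–Schwarz gives
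$$\|X-X^*\|_*\le3m\sqrt{1-\operatorname{ov}(X)}.$$
Suppose $K$ recovers stably. Its maximisers then have overlap at least $1-\epsilon_m$, so the maximum is at most $\langle K,X^*\rangle+3\sqrt{\epsilon_m}\,m\|K\|$. Apply stability again with $\eta_m=3\sqrt{\epsilon_m}+m^{-\kappa/2}$. Since $Y$ has small overlap, (6) holds with probability at least $1-2/m$, a contradiction. ∎

### 4.4 Proof of Theorem 3

Let $G=[g]$. After an increasing affine change, the exponential kernel equals $g+O_\prec(p^{-1/2})$. This moves every score by $O_\prec(ms/\sqrt p)$, which is negligible below. It is therefore enough to treat $G$.

If $n$ points form a union of clusters, their sum has law $N(0,n(1+(s-1)\tau)I)$. Expanding its squared norm gives
$$\langle G,X^*\rangle,\ \langle G,J\rangle=m(s-1)\lambda+O_\prec(m+ms\tau).\tag{7}$$

**(a)** Choose $r<r'<\min(\beta,\gamma/2)$, and put $\rho'=m^{r'}$ and $\lambda'=\rho'/\sqrt p$. Apply Lemma 5 with $D=1$ and $W=W_1=(\rho'/p)I$.

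On symmetric zero-diagonal matrices, $H\mapsto H-A(H\mathbf1)$ is the orthogonal projection that annihilates all matrices $(a_i+a_j)$. Therefore
$$\langle G,Y_W\rangle=\pi\langle G,J\rangle+\pi(1-\pi)\lambda'\big(\|G\|_F^2-\|A(G\mathbf1)\|_F^2\big).$$
Chebyshev's inequality gives $\|G\|_F^2/m^2\to1$ in probability. Conditioning on $x_i$ gives $(G\mathbf1)_i\prec m/\sqrt k$, so $\|A(G\mathbf1)\|_F^2\prec m^2/k$. Thus $\langle G,Y_W\rangle=(1+o(1))ms\lambda'$. This exceeds (7), because $\lambda/\lambda'$ and $1/(s\lambda')$ are polynomially small.

**(b)** Choose $r<u<2\beta-1$ and $t=\sqrt{2u\log m}$. Put $h=1\{g>t\}^{\rm out}/(k\bar\Phi(t))$ and $H=\omega[h]$. By Lemma 1(ii), Lemma 2 applies with $R^2=m^{1-2\beta+u}$, which is polynomially small.

Write $1\{g>t\}=f_t+q_t$. For large $D$, Lemma 4 makes the contribution of $f_t$ to $\mathrm{Op}(h)$ negligible. The polynomial $q_t/\bar\Phi(t)$ has positive Hermite coefficients of polylogarithmic size.

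The top-degree Hermite component of $\mathrm{He}_j(g(x,y))$ is $j!\,p^{-j/2}\mathcal H_j$. Both functions have squared norm $j!+O(1/p)$, so they differ by $O(p^{-1/2})$ in $L^2$. By Lemma 1(i), $q_t/\bar\Phi(t)$ is thus a positive definite kernel with entries $\prec1$, plus an error with entries $\prec p^{-1/2}$. Removing the within-cluster blocks costs $O_\prec(s)$ in operator norm, and the error costs $O_\prec(m/\sqrt p)$. Hence
$$\|\mathrm{Op}(h)_-\|\prec s/k+s/\sqrt p,$$
and $H\succeq-I/2$ w.o.p.

Given $x_i$, the $i$th row sum of $H$ has mean
$$(s-1)\,\bar\Phi(t\sqrt p/|x_i|)/\bar\Phi(t)=s-1+O_\prec(s/\sqrt p).$$
Its fluctuation is $O_\prec(1+s/\sqrt k)$, by Step 2 in the proof of Lemma 8. Lemma 7 now gives a feasible $Y$ with polynomially small overlap. All its mass between clusters lies on pairs with $g>t$. So $\langle G,Y\rangle\ge ms(t-o(1))$, while $\langle G,X^*\rangle=ms(\lambda+o(1))$ by (7). ∎

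## 5 Discussion

A kernel can help even when clusters are spherical and differ only in their means. For $m\asymp p$, the gain begins at $\sqrt m$ clusters. For larger samples it is polynomial, and the threshold is $k^{1/L}$ when $m\asymp p^L$.

The threshold is a limit of the kernel SDP and not of all algorithms. Suppose $\gamma<\beta<1/2$ and $2\beta/\gamma$ is not an integer, and put $q=\lceil2\beta/\gamma\rceil$. For independent uniform labels, Carpentier and Verzelen (2026b) find the low-degree threshold at the exponent $\max\{0,\gamma/2-(1-2\beta)/q\}$. The minimiser in (2) has $L\ge q$, so $r_*\ge\gamma/2-(1/2-\beta)/q$. As $r_*$ is also positive, no kernel reaches the low-degree threshold there.

Theorem 2 has two limitations. It does not show that the exact maximiser has vanishing overlap for every kernel. Also, its tolerance is proportional to $\sup|K|$, so it says little about kernel matrices dominated by a few very large entries. Unequal clusters, worst-case centres and the constants for $k\lesssim\sqrt m$ remain open.

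## A Useful results

**Proposition 1 (Mehler's formula and hypercontractivity; Janson, 1997).** *Let $T_\theta$ multiply Hermite polynomials of degree $L$ by $\theta^L$. Then $T_\theta F(w)=\mathbb EF(\theta w+\sqrt{1-\theta^2}z)$ with $z\sim P$. The kernel of $T_\theta$ is*
$$\ell_\theta(x,y)=\sum_L\theta^L\mathcal H_L(x,y)=(1-\theta^2)^{-p/2}\exp\frac{2\theta\langle x,y\rangle-\theta^2(|x|^2+|y|^2)}{2(1-\theta^2)},$$
*which is the density of a $\theta$-correlated pair with respect to $P\otimes P$. For $n\ge2$ we have $\|T_{1/\sqrt{n-1}}F\|_n\le\|F\|_2$. In particular, $\|F\|_n\le(n-1)^{L/2}\|F\|_2$ for polynomials of degree $L$.*

We also use a direct Gaussian computation. If $\Sigma$ has eigenvalues $1+\epsilon_a\in(0,2)$, the density of $N(0,\Sigma)$ with respect to $N(0,I)$ has squared $L^2$ norm
$$\textstyle\prod_a(1-\epsilon_a^2)^{-1/2}.\tag{8}$$

**Proposition 2 (Rosenthal's inequality).** *For independent centred $\xi_j$ and $n\ge2$,*
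$$\Big\|\sum_j\xi_j\Big\|_{L^n}\le C_n\Big(\sum_j\mathbb E\xi_j^2\Big)^{1/2}+C_n\big\|\max_j|\xi_j|\big\|_{L^n}.$$

**Proposition 3 (Rudelson, 1999; see also Oliveira, 2010).** *For at most $m$ independent vectors $v_j$ in a Hilbert space and $n\ge1$,*
$$\Big\|\,\big\|\textstyle\sum_jv_j\otimes v_j\big\|\,\Big\|_{L^n}\le2\big\|\textstyle\sum_j\mathbb E\,v_j\otimes v_j\big\|+C_n\log m\,\big\|\max_j|v_j|^2\big\|_{L^n}.$$

This form follows by symmetrising, applying the noncommutative Khintchine inequality in the span of the $v_j$, and using the AM–GM inequality.

## B Proofs of lemmas

The $(c,c')$ block of $\mathrm{Op}(h)$ is $s$ times the integral operator $h_{cc'}:L^2(P_{c'})\to L^2(P_c)$. If $h$ has entries $\prec b$, the Hilbert–Schmidt norm gives $\|h_{cc'}\|\prec b$. The Schatten 4-norm gives
$$\|h_{cc'}\|^4\le\mathbb E_{x,x'\sim P_c}\big(\mathbb E_{y\sim P_{c'}}h(x,y)h(x',y)\big)^2.\tag{9}$$

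**Proof of Lemma 1.** (i) Each pair is a centred Gaussian vector with covariance eigenvalues $1+O(\tau)$. By (8), its density has $L^2$ norm $e^{O(\lambda^2)}\le m^C$. By Cauchy–Schwarz, the $L^n$ norm of $F$ under this law is at most $m^{C/n}\|F\|_{2n}\le C_nm^{C/n}\|F\|_2$. These norms increase with $n$, and $n$ is arbitrary.

(ii) The first coordinate of $(g(x,y),g(x',y))$ has mean
$$\sqrt{\tau/p}\,\langle x,w_{c'}\rangle=\lambda1\{c=c'\}+O_\prec(\sqrt\tau),$$
and likewise the second. The covariance is $(1-\tau)/p$ times the Gram matrix of $x,x'$. The claims follow from $\tau\prec p^{-1/2}$ and the formula for a Gaussian density. ∎

**Proof of Lemma 2.** Condition on the centres. Let $S\subset[m]$ be a uniformly random subset. Then $[h]$ is four times the average of its restriction to $S\times S^c$, so it suffices to bound that restriction for fixed $S$.

Given $(x_j)_{j\notin S}$, the rows of the restriction are independent. Their squared lengths are $\prec R^2$, by the scalar case of Proposition 3 conditionally on $x_i$. The sum of their second-moment matrices is dominated by the Gram matrix of the vectors $v_j=h(\cdot,x_j)\in L^2(\nu)$, $j\notin S$. That Gram matrix has norm $\|\sum_jv_j\otimes v_j\|$. Moreover,
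$$\textstyle\sum_j\mathbb E\,v_j\otimes v_j\preceq\mathrm{Op}(h)^2,\qquad|v_j|^2\prec R^2.$$
Apply Proposition 3 first to the rows and then to the $v_j$. Averaging over the centres gives $\|[h]\|/(\|\mathrm{Op}(h)\|+R)\prec1$.

For the second claim, let $(\zeta_a,e_a)$ be the eigenpairs of $\mathrm{Op}(h)$, and put $h_1(x,y)=\sum_{\zeta_a>R}\zeta_ae_a(x)e_a(y)$. Then
$$h_1(x_i,x_i)\le R^{-1}\sum_a\zeta_a^2e_a(x_i)^2=R^{-1}\int h(x_i,y)^2d\nu(y)\prec R.$$
As $h_1$ is positive definite, all its entries are $\prec R$, and $[h_1]\succeq-\max_ih_1(x_i,x_i)I$. The function $h-h_1$ satisfies the hypotheses of the lemma, and its operator has norm at most $\max(R,\|\mathrm{Op}(h)_-\|)$. Apply the first claim to it. ∎

**Proof of Lemma 3.** Write $\tilde x=\mu_c+z$, with $\mu_c=\sqrt{\tau/(1-\tau)}\,w_c$. Let $\Gamma_j$ be the $k\times k$ matrix $(\langle\mu_c,\mu_{c'}\rangle^j)$. Its off-diagonal entries are $\prec\lambda^j\le1$, so
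$$\|\Gamma_j-(\rho/(1-\tau))^jI\|\prec\rho^jp^{-1/2}+k.$$

Let $\mathbf H_L$ be the Hermite tensor of order $L$. It satisfies
$$\langle\mathbf H_L(x),\mathbf H_L(y)\rangle=L!\,\mathcal H_L(x,y),\qquad\mathbf H_L(\mu+z)=\sum_{j=0}^L\binom Lj\operatorname{Sym}\big(\mu^{\otimes j}\otimes\mathbf H_{L-j}(z)\big).$$
The operator of the kernel is therefore $sB^*B/L!$, where $B=\sum_jB_j$ acts on $v=(v_c)\in L^2(P)^k$ by
$$B_jv=\binom Lj\operatorname{Sym}\sum_c\mu_c^{\otimes j}\otimes V_c,\qquad V_c=\mathbb E_z[v_c(z)\mathbf H_{L-j}(z)].$$
Bessel's inequality gives $|V_c|\le C\|v_c\|_2$. Also,
$$\Big|\sum_c\mu_c^{\otimes j}\otimes V_c\Big|^2\le\|\Gamma_j\|\sum_c|V_c|^2.$$
Hence $\|B_j\|^2\prec\rho^j+k$.

The operator $sB_L^*B_L/L!$ has kernel $(\Gamma_L)_{cc'}/L!$, so it is within $O_\prec(s\rho^Lp^{-1/2}+sk)$ of $\mathrm{Op}(\Delta1^{\rm in})$. Every other term $sB_j^*B_{j'}$ has norm $\prec s\sqrt{(\rho^{L-1}+k)\rho^L}$. ∎

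**Proof of Lemma 4.** The coefficients of $q_t$ are at most $\bar\Phi(t)$ times a power of $\log m$. Lemma 1(i) gives the first claim.

For the second, consider the density of a bivariate Gaussian relative to $N(0,I_2)$. Near mean $0$ and covariance $I_2$, it is a smooth $L^2$-valued function of these parameters. Its Taylor polynomial of order $\lfloor D/2\rfloor$ is a polynomial of degree at most $D$ in $(g,g')$, so it is orthogonal to $f_t(g)f_t(g')$. If the parameters are within a small $\delta$ of the standard ones, it follows that
$$|\mathbb Ef_t(g)f_t(g')|\le C_D\,\delta^{D/2}.$$
By Lemma 1(ii) and (9), $\|(f_t)_{cc'}\|\prec p^{-D/16}$ for $c\ne c'$. Multiplying by $sk=m$ gives the claim.

For the third, let $F=1\{g>t\}-\Delta$. Under $N(\lambda,1)$ it has mean zero and $\mathbb E|F|\le2\Delta$. Within a cluster, Lemma 1(ii) therefore gives $\mathbb E_yF(g)F(g')\prec\Delta^2p^{-1/5}$. By (9), $\|F_{cc}\|\prec\Delta p^{-1/10}$. The block of $q_t$ has norm $\prec\bar\Phi(t)$. ∎

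**Proof of Lemma 5.** Represent each $Q\phi$ by a fresh draw from $Q$. Then $y_W(x_i,x_j)$ is a conditional expectation of four terms $\pm\phi(x)^\top W\phi(x')$, each at two distinct points. Lemma 1(i) gives $y_W(x_i,x_j)\prec\|W\|_F$, and the same holds for $W_2$.

Hypercontractivity gives $y_{W_1}(x_i,x_i)\prec\operatorname{tr}W_1$, and $[y_{W_1}]\succeq-\max_iy_{W_1}(x_i,x_i)I$. Lemma 2 applies to the positive definite kernel $y_{W_2}$ with $R=\sqrt m\|W_2\|_F$. Together these give $\pi H\succeq-o(1)I$ w.o.p.

Given $x_i$ and the centres, $d_i$ is a sum of independent terms. Its mean is $-\int y_W(x_i,\cdot)\,dP_{\sigma(i)}$. By Proposition 2, $d_i\prec\sqrt m\|W\|_F$, so $a_i\prec\|W\|_F/\sqrt m$. Now write
$$Y_W=(1-\pi)(I+\pi H)+\pi\big(J-(1-\pi)A(d)\big).$$
By (5), this is positive semidefinite w.o.p. Its off-diagonal entries are $\pi(1+o(1))$, and its diagonal and row sums are correct by construction. ∎

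**Proof of Lemma 6.** Constants may depend on $D$. Define $\mathcal M(W)\in L^2(P\otimes P)$ by
$$\mathbb E\iint Ky_W\,dQ\,dQ=\iint K\,\mathcal M(W)\,dP\,dP.$$
Explicitly, it is $1+(\ell-1)/k$ times the conditional mean of $y_W$ given two draws from $Q$. As an operator, $\mathcal M(W)$ annihilates constants. For a polynomial $F$,
$$\langle F,\mathcal M(W)F\rangle=\mathbb E\,[v(F)^\top Wv(F)],\qquad v(F)=Q(F\phi)-(QF)(Q\phi).$$

*Step 1: a variance bound.* Let $F$ be a polynomial of any degree with $PF=0$, and put $\hat F=P(F\phi)$. We claim that
$$\mathbb E\,|T^{1/2}(v(F)-\hat F)|^2\le\frac Ck\langle F,T_{6\tau}F\rangle.\tag{10}$$

The vector $Q(F\phi)$ is an average of $k$ independent terms with mean $\hat F$. The kernel $\ell-\phi^\top T\phi$ is positive definite, so
$$\mathbb E\,|T^{1/2}P_c(F\phi)|^2\le\iint F(x)F(x')\,\ell(x,x')^2\,dP\,dP.$$
Put $\tau'=2\tau/(1+\tau)$. Comparing precision matrices shows that $\ell^2\,dP\,dP$ is $(1-\tau^2)^{-p}$ times the law of
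$$\big(\sqrt{\tau'}w+\sqrt{1-\tau'}z,\ \sqrt{\tau'}w+\sqrt{1-\tau'}z'\big),$$
where $w\sim N(0,I/(1-\tau))$ and $z,z'\sim P$ are independent. The integral thus equals $(1-\tau^2)^{-p}\,\mathbb E(T_{\sqrt{\tau'}}F)(w)^2$. Since $p\tau^2\le1$, Cauchy–Schwarz with (8) and then hypercontractivity bound it by
$$C\|T_{\sqrt{\tau'}}F\|_4^2\le C\langle F,T_{6\tau}F\rangle.$$

For the product term, $QF=k^{-1}\sum_cT_{\sqrt\tau}F(w_c)$ is an average of centred independent variables. Hence
$$\|QF\|_{L^4}^2\le\frac Ck\|T_{\sqrt\tau}F\|_4^2\le\frac Ck\langle F,T_{3\tau}F\rangle.$$
Also $T^{1/2}Q\phi=k^{-1}\sum_cT\phi(w_c)$ has $L^4$ norm at most $C\|T\|_F\le C$. Cauchy–Schwarz completes the proof of (10).

*Step 2: choosing $W$.* Let $\mathcal M_D(W)$ be the compression of $\mathcal M(W)$ to degrees $1,\dots,D$. Use the norm $\|W\|_T=\|T^{-1/2}WT^{-1/2}\|$. On these degrees $T_{6\tau}\preceq6^DT$, so (10) and Cauchy–Schwarz give
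$$\|\mathcal M_D(W)-W\|_T\le Ck^{-1/2}\|W\|_T.$$
The linear map $\mathcal M_D$ is therefore invertible. The solution of $\mathcal M_D(W)=T$ has $\|W-T\|_T\le1/2$, so $0\preceq W\preceq2T$.

*Step 3: higher degrees.* For this $W$, (10) gives $0\preceq\mathcal M(W)\preceq CT_{6\tau}$. The block of $\mathcal M(W)$ between degrees $L$ and $L'$ thus has operator norm at most $C(6\tau)^{(L+L')/2}$. Its rank is at most $p^{(L+L')/2}$, so its Hilbert–Schmidt norm is at most $C(6\lambda)^{(L+L')/2}$.

The same bound holds for $\ell-1$, and the two functions agree on all blocks with $L,L'\le D$. Hence
$$\|\mathcal M(W)-(\ell-1)\|_2\le C\lambda^{D/2}\le1/m$$
for $D$ large enough. ∎

**Proof of Lemma 7.** The diagonal and row sums are correct by construction. Within each cluster $|a_i|\le\delta/(2\sqrt s)$, so the off-diagonal entries there lie in $[0,2\delta]$. By (5), each block $\delta J+(1-\delta)A(d^{(c)})$ is at least $-\frac54\delta I$. Hence $Y\succeq(\frac{1-\delta}2-\frac54\delta)I\succeq0$. ∎

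**Proof of Lemma 8.**

*Step 1: a fractional moment.* Let $b=2$ if $\beta\le3/4$, and $b=1/(1-\sqrt{1-\beta})$ otherwise. Then $1<b\le2$ and $r_*=(b\beta-1)/(b(b-1))$. We may therefore define $\epsilon>0$ by
$$1-b\beta+b(b-1)r=-4\epsilon.$$
By Proposition 1, $\log\ell=\lambda g-\lambda^2/2+O_\prec(p^{-1/2})$, and each moment of $\ell$ is polynomially bounded. For $c\ne\sigma(i)$, Lemma 1(ii) then gives
$$\int\ell(x_i,\cdot)\,dP_c\prec1,\qquad\int\ell(x_i,\cdot)^b\,dP_c\prec m^{b(b-1)r}.$$
Between clusters, $h^2\le(\ell/k)^b$ and $0\le e\le m^\epsilon(\ell/k)^b$. Consequently
$$\int h(x_i,\cdot)^2d\nu\prec m^{-4\epsilon},\qquad\int e(x_i,\cdot)\,d\nu\prec m^{-3\epsilon}.$$
In particular, Lemma 2 applies to $h$ with $R=m^{-\epsilon}$.

*Step 2: row sums.* Condition on $x_i$ and the centres. By Proposition 2, $\sum_jh(x_i,x_j)$ is within $O_\prec(R)$ of
$$\sum_{c\ne\sigma(i)}s\int h(x_i,\cdot)\,dP_c.$$
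Given $x_i$ alone, this is a sum of $k-1$ independent terms, each $\prec s/k$. It is therefore within $O_\prec(s/\sqrt k)$ of its conditional mean. By Step 1, that mean is $(s-1)/\omega-O_\prec(m^{-3\epsilon})$. Thus $d_i\prec1+s/\sqrt k$.

*Step 3: high degrees between clusters.* Let $\ell^{\le D}=\sum_{L\le D}\tau^L\mathcal H_L$ and $\ell^{>D}=\ell-\ell^{\le D}$. For $c\ne c'$, averaging (9) over the centres gives
$$\mathbb E\|\ell^{>D}_{cc'}\|^4\le\int\ell(x,x')\,\ell(y,y')\,\ell^{>D}(x,y)\,\ell^{>D}(x,y')\,\ell^{>D}(x',y)\,\ell^{>D}(x',y')\,dP^{\otimes4}.\tag{11}$$
Give each edge $\{a,a'\}$ of the complete graph on these four points its own parameter $\theta_{aa'}$. By independence of the coordinates,
$$\int\prod_{\{a,a'\}}\ell_{\theta_{aa'}}(a,a')\,dP^{\otimes4}=\psi(\theta)^p,$$
where $\psi$ is the same integral in dimension one.

By hypercontractivity, the Mehler series converge in $L^6$ for $|\theta_{aa'}|<1/5$. So $\psi$ is analytic there and may be expanded term by term. A monomial has coefficient zero if some vertex meets exactly one edge with a positive exponent. Every nonconstant term therefore contains a cycle, and $\psi=1+O(|\theta|^3)$.

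It follows that $\psi^p$ is bounded on the complex polydisc of radius $p^{-1/3}$. The right side of (11) is the part of its Taylor series whose exponents exceed $D$ on four specified edges, evaluated at $\theta_{aa'}=\tau$. Cauchy's estimates bound it by
$$C(\tau p^{1/3})^{4D}=C(\lambda p^{-1/6})^{4D}.$$
For large $D$, Markov's inequality and a union bound give $\|\mathrm{Op}((\ell^{>D})^{\rm out})\|\le1$ with probability at least $1-m^{-10}$.

*Step 4: the negative part.* Decompose
$$h=\tfrac1k\ell^{\le D}-\tfrac1k(\ell^{\le D})^{\rm in}+\tfrac1k(\ell^{>D})^{\rm out}-e.$$
The first term is positive definite. By Lemma 1(i), $\ell^{\le D}$ has entries $\prec1$, so the second term has operator norm $\prec s/k$. By Step 3, the third has operator norm at most $1/k$.

For the last term, let $\mathcal G=\{x:\int e(x,\cdot)\,d\nu\le m^{-2\epsilon}\}$. Schur's test bounds the operator of $e$ restricted to $\mathcal G\times\mathcal G$ by $m^{-2\epsilon}$. By Step 1, each $x_i$ lies in $\mathcal G$ w.o.p. The remainder of $e$ therefore has expected squared Hilbert–Schmidt norm $m^{-\omega(1)}$.

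So $\|\mathrm{Op}(h)_-\|$ is polynomially small with probability at least $1-2m^{-10}$. Lemma 2 then gives $H\succeq-I/2$ with the stated probability. ∎
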